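\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\FMSE}{\mathrm{fMSE}}
\newcommand{\rhoMSE}{\rho_{\mathrm{MSE}}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{An Elementary Proof of the Noise-Sensitivity Phase Transition}
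\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a sparse vector is measured through a Gaussian matrix, in Gaussian
noise, and is reconstructed by the LASSO. Let $\delta$ be the number of
measurements per coordinate and $\rho$ the number of nonzeros per
measurement. Donoho, Maleki and Montanari found that the worst-case formal
MSE of the optimally tuned LASSO, per unit of noise variance, is
$M/(1-M/\delta)$ when $M<\delta$ and is infinite otherwise. Here $M$ is the
minimax MSE of soft thresholding at sparsity $\delta\rho$.

We prove this formula from first principles, both for the formal MSE and for
the actual large-system MSE of the LASSO. One short argument covers both
phases and the boundary between them. The passage to the actual LASSO, usually
made through message passing or Gordon's comparison inequality, is made here
by a change of variables. It shows that the LASSO is exactly a soft
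thresholding of the signal plus a rescaled noise vector, whose density is at
most $4\sqrt n$ times the standard Gaussian density when there are $n$
measurements. After that, the only concentration bound needed is Chebyshev's.
\end{abstract}

\noindent{\bf Key Words.} Lasso. Noise Sensitivity. Soft Thresholding.
Minimax Risk. Change of Variables.

\section{Introduction}

Suppose we observe
\begin{equation}\label{eq:model}
y=Ax^0+z^0 ,
\end{equation}
where $A$ is an $n\times N$ matrix with iid $\normal(0,1/n)$ entries and
$z^0\sim\normal(0,\sigma^2I_n)$. The LASSO estimates $x^0$ by
\begin{equation}\label{eq:lasso}
\hat x=\arg\min_x\ \frac12\|y-Ax\|_2^2+\lambda\|x\|_1 .
\end{equation}
Let $n/N\to\delta\in(0,1)$, and let at most a fraction $\eps=\delta\rho$ of
the entries of $x^0$ be nonzero. How large can the mean squared error be,
relative to $\sigma^2$, if $\lambda$ is well chosen?

\subsection{The Formula}

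Donoho, Maleki and Montanari \cite{DMM11} answered this in terms of a
predicted limit for the error, the \emph{formal MSE}, which is specified by
two scalar equations. Let $\cF_\eps$ be the class of probability laws $\nu$ on
$\reals$ with $\nu(\{0\})\ge1-\eps$, and define the \emph{noise sensitivity}
\begin{equation}\label{eq:defM}
M^*(\delta,\rho)=\sup_{\sigma>0}\ \sup_{\nu\in\cF_{\delta\rho}}\
\inf_{\lambda>0}\ \FMSE(\lambda;\nu,\sigma)/\sigma^2 .
\end{equation}
Their main result is
\begin{equation}\label{eq:main}
M^*(\delta,\rho)=
\begin{cases}
\dfrac{M^\pm(\delta\rho)}{1-M^\pm(\delta\rho)/\delta},&\rho<\rhoMSE(\delta),\\[2ex]
\infty,&\rho\ge\rhoMSE(\delta),
\end{cases}
\end{equation}
where $M^\pm(\eps)$ is the minimax MSE of scalar soft thresholding and
$\rhoMSE(\delta)$ is the root of $M^\pm(\delta\rho)=\delta$. They checked by
simulation that the formal MSE describes the LASSO. Bayati and Montanari
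\cite{BM12} proved that it does, using approximate message passing (AMP), and
later proofs use Gordon's min-max inequality \cite{TAH18,MM21}.

\subsection{Structure of the Proof}

Sections \ref{sec:scalar} and \ref{sec:formal} contain a complete proof of
(\ref{eq:main}). They use no iteration, no concavity or stability property of
an MSE map, and no separate construction above the phase boundary. The fact
that $\lambda$ determines the formal MSE uniquely comes from an identity
between inner products, Lemma \ref{lem:identity}.

Section \ref{sec:valid} goes beyond what is proved in \cite{DMM11}. It shows
that the formal MSE is the true limit, so that (\ref{eq:main}) is a statement
about the estimator (\ref{eq:lasso}). Its main ingredient is the
finite-sample density bound of Proposition \ref{prop:dom}, after which the same
identity finishes the proof.

Only textbook facts are assumed. Section \ref{sec:relations} compares the
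argument with earlier ones and records what it borrows from them.

\section{Worst-Case MSE of Soft Thresholding}\label{sec:scalar}

The scalar theory goes back to \cite{DJ94}; we derive the part we need.
Throughout, $X\sim\nu$ and $Z\sim\normal(0,1)$ are independent, and
$0<\eps<1$. Let $\eta(x;\theta)=\sign(x)(|x|-\theta)_+$. The error of soft
thresholding has a geometric description:
\begin{equation}\label{eq:err}
\err(\mu,z,\tau)\equiv\eta(\mu+z;\tau)-\mu
=\text{the point of $[z-\tau,z+\tau]$ nearest to $-\mu$.}
\end{equation}
Thus $|\err|\le|z|+\tau$. As $\mu$ moves away from $0$ in either direction,
$|\err|$ does not decrease, and eventually $\err=z-\tau\sign(\mu)$. So the risk
\[
r(\mu,\tau)=\E\,\err(\mu,Z,\tau)^2
\]
is continuous, even in $\mu$, and nondecreasing in $|\mu|$ with limit
$1+\tau^2$. Write
\[
\mse(s^2;\nu,\tau)=\E[\eta(X+sZ;\tau s)-X]^2=s^2\,\E\,r(X/s,\tau).
\]
It follows that
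\[
\sup_{\nu\in\cF_\eps}\mse(1;\nu,\tau)=H(\tau)\equiv
(1-\eps)\,\E(|Z|-\tau)_+^2+\eps(1+\tau^2).
\]
The function $H$ is strongly convex with $H'(0)<0$. It therefore has a unique
minimizer $\tau^\pm>0$, and the \emph{minimax MSE} is
$M=M^\pm(\eps)=H(\tau^\pm)$.

As a minimum of strictly increasing affine functions of $\eps$, $M^\pm$ is
continuous and strictly increasing on $(0,1)$. Also $M^\pm(0+)=0$ and
$M^\pm(\eps)>\eps$. Hence $\rhoMSE(\delta)\in(0,1)$ is well defined, and
$\rho<\rhoMSE(\delta)$ is equivalent to $M^\pm(\delta\rho)<\delta$.

Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\prob\{|Z|>\tau\}=\E[Z\eta(Z;\tau)]=r(0,\tau)+\tau\,\E(|Z|-\tau)_+ .
\end{equation}
The equation $H'(\tau^\pm)=0$ reads $\eps\tau^\pm=(1-\eps)\E(|Z|-\tau^\pm)_+$,
and so
\begin{equation}\label{eq:Mdet}
M=\eps+(1-\eps)\,\prob\{|Z|>\tau^\pm\}.
\end{equation}

Finally, a single three-point law
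$\nu_a=(1-\eps)\delta_0+\frac\eps2\delta_a+\frac\eps2\delta_{-a}$
is nearly least favorable against all thresholds at once.

\begin{lemma}\label{lem:scalar}
As $a\to\infty$, $\ \inf_{\tau>0}\mse(1;\nu_a,\tau)\to M$.
\end{lemma}

\begin{proof}
The infimum is at most $M$. Take any $a_j\to\infty$ and $\tau_j>0$, and pass to
a subsequence with $\tau_j\to\tau\in[0,\infty]$. By (\ref{eq:err}),
$\err(a_j,z,\tau_j)\to z-\tau$ for every $z$. Fatou's lemma gives
$\liminf\mse(1;\nu_{a_j},\tau_j)\ge H(\tau)\ge M$, where $H(\infty)=\infty$.
\end{proof}

\section{Main Results}

\subsection{Terminology}

Fix $\delta\in(0,1)$, $\sigma>0$ and a probability law $\nu$ on $\reals$. No
moment condition is imposed on $\nu$.

\begin{definition}[Equilibrium, Formal MSE]
An \emph{equilibrium} is a pair $s,\tau>0$ such that
\begin{equation}\label{eq:fp}
s^2=\sigma^2+\mse(s^2;\nu,\tau)/\delta .
\end{equation}
Its \emph{MSE}, \emph{detection rate} and \emph{penalty} are
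\begin{equation}\label{eq:cal}
m=\delta(s^2-\sigma^2),\qquad D=\prob\{|X+sZ|>\tau s\},\qquad
\lambda=\tau s\,(1-D/\delta).
\end{equation}
For $\lambda>0$, the \emph{formal MSE} $\FMSE(\lambda;\nu,\sigma)$ is the MSE of
the equilibrium with penalty $\lambda$.
\end{definition}

These are the fixed point and calibration equations of \cite{DMM11}, where
$s^2$ is called the noise-plus-interference level. Lemma \ref{lem:cal} below
shows that the equilibrium in question exists and is unique.

\subsection{Statement of Results}

\begin{theorem}[Noise Sensitivity]\label{thm:main}
Let $0<\rho\le1$, $\eps=\delta\rho$ and $M=M^\pm(\eps)$.
\begin{description}
\item[1.a] If $\rho<\rhoMSE(\delta)$, then $M^*=M/(1-M/\delta)$.

\item[1.b] In that region, each $\nu\in\cF_\eps$ has a unique equilibrium with
$\tau=\tau^\pm$. Its penalty $\lambda^*(\nu)=\tau^\pm s(1-D/\delta)$ is
positive and maximin:
\[
\sup_{\nu\in\cF_\eps}\FMSE(\lambda^*(\nu);\nu,\sigma)=M^*\sigma^2 .
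\]

\item[1.c] In that region, suppose $\mse(1;\nu_a,\tau^\pm)=(1-\alpha)M$ with
$a>0$, and put $s_\alpha=\sigma\,(1-(1-\alpha)M/\delta)^{-1/2}$. Then for
$\mu\ge as_\alpha$,
\[
\FMSE(\lambda^*(\nu_\mu);\nu_\mu,\sigma)\ge(1-\tilde\alpha)M^*\sigma^2,\qquad
1-\tilde\alpha=\frac{(1-\alpha)(1-M/\delta)}{1-(1-\alpha)M/\delta},
\]
with equality at $\mu=as_\alpha$.

\item[2] If $\rho\ge\rhoMSE(\delta)$, then $M^*=\infty$. Indeed
$\inf_{\lambda}\FMSE(\lambda;\nu_\mu,\sigma)\to\infty$ as $\mu\to\infty$.
\end{description}
\end{theorem}

\begin{theorem}[Validation]\label{thm:valid}
In the model (\ref{eq:model}), let $A$, $z^0$, $x^0$ be independent, and let
$x^0$ have iid entries with law $\nu$. For every $\lambda>0$, as
$n,N\to\infty$ with $n/N\to\delta$,
\[
\frac1N\|\hat x-x^0\|_2^2\to\FMSE(\lambda;\nu,\sigma)\qquad\text{in probability.}
\]
Hence all of Theorem \ref{thm:main} holds for the actual large-system MSE of
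the LASSO.
\end{theorem}

\subsection{Comparison to the Original Statement}

Theorem \ref{thm:main} contains (\ref{eq:main}) and the accompanying
Proposition 3.1 of \cite{DMM11}, with one correction. That proposition asserts
equality in our part 1.c at the amplitude $\mu^*=a\sigma\sqrt{1+M^*/\delta}$,
which is at least $as_\alpha$, and it omits the two divisions by $\delta$ in
$\tilde\alpha$. The derivation given there yields the inequality stated here.

Allowing $\lambda=0$ in (\ref{eq:defM}) changes nothing, because our lower
bound holds at every equilibrium. The case $\rho=0$ is immediate: then
$\nu=\delta_0$, and $m\to0$ as $\tau\to\infty$. The numerical agreement of
$\rhoMSE$ with the noiseless $\ell_1$--$\ell_0$ curve is a separate finding of
\cite{DMM11}, which we do not revisit.

\section{The Formalism}\label{sec:formal}

\subsection{Equilibria}

Put $R(s,\tau)=\E\,r(X/s,\tau)$. Equation (\ref{eq:fp}) says
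\begin{equation}\label{eq:fp2}
\sigma^2/s^2+R(s,\tau)/\delta=1 .
\end{equation}
The left side is continuous in $(s,\tau)$ and decreases strictly in $s$, from
$\infty$ to $r(0,\tau)/\delta$. So there is exactly one solution $s=s(\tau)$ if
$r(0,\tau)<\delta$, and none otherwise. At any equilibrium,
\begin{equation}\label{eq:Q}
\frac{m}{\sigma^2}=Q\big(R(s,\tau)\big),\qquad\text{where}\quad
Q(R)=\begin{cases}R/(1-R/\delta),&R<\delta,\\ \infty,&R\ge\delta.\end{cases}
\end{equation}
The map $Q:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing. Formula
(\ref{eq:main}) is the claim that $M^*=Q(M)$.

\subsection{Calibration}

Fix a vector $h$ in a real inner product space. For $w\neq0$ define
\begin{equation}\label{eq:T}
u=w/\|w\|,\qquad \beta=\beta(w)=\|w\|-\ip hw,\qquad T(w)=\beta\,(u-h).
\end{equation}
Thus $T$ is the gradient of $\beta^2/2$. Primes will refer to a second vector
$w'\ne0$.

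\begin{lemma}\label{lem:identity}
$\ \ip{T(w)-T(w')}{w-w'}=(\beta-\beta')^2
+\frac12\big(\beta\|w'\|+\beta'\|w\|\big)\|u-u'\|^2$.
\end{lemma}

\begin{proof}
We have $\ip{T(w)}{w}=\beta^2$ and
$\ip{T(w)}{w'}=\beta\beta'-\frac12\beta\|w'\|\,\|u-u'\|^2$. Subtract, and add
the same expression with $w$ and $w'$ exchanged.
\end{proof}

\begin{lemma}\label{lem:cal}
Each $\lambda>0$ is the penalty of exactly one equilibrium.
\end{lemma}

\begin{proof}
\emph{Existence.} Let $\tau_0>0$ solve $r(0,\tau_0)=\delta$. By
(\ref{eq:fp2}), $s(\tau)$ is continuous on $(\tau_0,\infty)$ and tends to
$\infty$ as $\tau\downarrow\tau_0$. In that limit $D\to\prob\{|Z|>\tau_0\}$,
which exceeds $\delta$ by (\ref{eq:stein}), so the penalty becomes negative. As
$\tau\to\infty$, the bound $s\ge\sigma$ gives $D\to0$, so the penalty tends to
$\infty$. By continuity it takes every positive value.

\emph{Uniqueness.} Given an equilibrium with penalty $\lambda$, let
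$\hat X=\eta(X+sZ;\tau s)$. In the space $\reals\oplus L^2$ take
$w=(\sigma,(\hat X-X)/\sqrt\delta)$ and $h=(0,Z/\sqrt\delta)$. Integration by
parts gives $\E[Z(\hat X-X)]=sD$, so (\ref{eq:fp}) and (\ref{eq:cal}) become
\begin{equation}\label{eq:geom}
\|w\|=s,\qquad\beta(w)=\lambda/\tau>0 .
\end{equation}
Soft thresholding satisfies $X+sZ-\hat X=\tau sV$, where $V$ is a subgradient
of $|\cdot|$ at $\hat X$. Hence the second component of $T(w)$ is
$-\lambda V/\sqrt\delta$. For two equilibria with penalty $\lambda$,
monotonicity of subgradients gives
\[
\ip{T(w)-T(w')}{w-w'}=-\frac\lambda\delta\,\E\big[(V-V')(\hat X-\hat X')\big]\le0 .
\]
Lemma \ref{lem:identity} forces $\beta=\beta'$. So $\tau=\tau'$, and then $s=s'$.
\end{proof}

\subsection{Derivation of Theorem \ref{thm:main}}

\emph{Lower bound, for all $\rho$.} Let $0<K<Q(M)$. By Lemma \ref{lem:scalar}
there is $a>0$ such that $Q(\mse(1;\nu_a,\tau))>K$ for every $\tau$. Take
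$\nu=\nu_\mu$ with $\mu\ge a\sigma\sqrt{1+K/\delta}$. Suppose an equilibrium had
$m\le K\sigma^2$. Then $s\le\sigma\sqrt{1+K/\delta}$, so $\mu/s\ge a$ and
$R(s,\tau)\ge\mse(1;\nu_a,\tau)$. Now (\ref{eq:Q}) gives $m>K\sigma^2$, a
contradiction. So every equilibrium has $m>K\sigma^2$. This proves
$M^*\ge Q(M)$, and part 2.

\emph{Upper bound.} Let $M<\delta$ and $\nu\in\cF_\eps$. Since
$r(0,\tau^\pm)\le M$, there is a unique equilibrium with $\tau=\tau^\pm$. By
(\ref{eq:Mdet}) it has $D\le M<\delta$, so $\lambda^*(\nu)>0$. The law of $X/s$
lies in $\cF_\eps$, so $R(s,\tau^\pm)\le M$, and (\ref{eq:Q}) gives
$m\le Q(M)\sigma^2$. With the lower bound, this proves 1.a and 1.b.

For 1.c, take $\nu=\nu_\mu$ and $\tau=\tau^\pm$. If $\mu=as_\alpha$, then
$s=s_\alpha$ solves (\ref{eq:fp2}), and
$m/\sigma^2=Q((1-\alpha)M)=(1-\tilde\alpha)M^*$. Increasing $\mu$ cannot
decrease the left side of (\ref{eq:fp2}), so it cannot decrease $s$ or $m$.
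\qed

\section{Theoretical Validation}\label{sec:valid}

\subsection{The Effective Noise}

Until Section \ref{sec:finish} we fix $n$, $N$, $\lambda>0$ and a deterministic
$x^0$. Treat the noise as an extra column, with index $0$, by setting
\[
G=\big[-z^0/\sigma,\ \sqrt nA\big],\qquad
w=w(x)=\big(\sigma,\ (x-x^0)/\sqrt n\big).
\]
Then $G$ is $n\times(N+1)$ with iid $\normal(0,1)$ entries, and $Gw=Ax-y$. The
vector $w$ ranges over the hyperplane $\cW=\{w_0=\sigma\}$. A bar will denote
deletion of coordinate $0$, and $\nabla$ will denote differentiation in
$\bar w$.

Almost surely the minimizer $\hat x$ is unique,\footnote{This is standard
\cite{Tib13}. All minimizers share one residual $y-Ax$, and are supported on the
columns whose inner product with it is $\pm\lambda$. After sign changes these
columns lie in an affine hyperplane of $\reals^n$. Almost surely any such set
has at most $n$ columns and is linearly independent.} and we write
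$\hat w=w(\hat x)$. Also $G\hat w\ne0$ almost surely, since a zero residual
forces $0\in\partial\|\hat x\|_1$, hence $\hat x=0$ and $y=0$.

For $w\in\cW$ with $Gw\ne0$, define the \emph{effective noise}
\begin{equation}\label{eq:g}
g(w)=\sqrt n\,u-\xi,\qquad u=\frac w{\|w\|},\qquad\xi=\frac{G^TGw}{\|Gw\|},
\end{equation}
and set $g(w)=0$ if $Gw=0$. If we take $h=g(w)/\sqrt n$ in (\ref{eq:T}), then
$u-h=\xi/\sqrt n$, and so
\begin{equation}\label{eq:match}
\beta(w)=\|Gw\|/\sqrt n>0,\qquad T(w)=G^TGw/n .
\end{equation}
In other words, when $g=g(w)$, the two convex functions
\[
L(w)=\tfrac12\|Gw\|^2,\qquad
\ell_g(w)=\tfrac12\big(\sqrt n\|w\|-\ip gw\big)_+^2
\]
have the same gradient at $w$. We next compare their Hessians. Let $\gamma$ be
the standard Gaussian measure on $\reals^{N+1}$, and put
$t=t(g,w)=n-\sqrt n\ip gu$. The function $\ell_g$ is smooth where $t>0$.

\begin{lemma}\label{lem:det}
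Fix $w\in\cW$, a positive definite $N\times N$ matrix $B$ and a Borel function
$\Theta\ge0$. Then
\[
\E\big[\Theta(g(w))\det(\nabla^2L(w)+B)\big]\le
4\sqrt n\int_{t>0}\Theta(g)\det(\nabla^2\ell_g(w)+B)\,\gamma(\de g).
\]
\end{lemma}

\begin{proof}
Condition on $Gu$, and rotate $\reals^n$ so that $Gu$ points along the first
axis. This changes neither $\xi$ nor $G^TG$. The rows of $G$ become
$\xi=\|Gu\|u+b_0$ and $b_1,\dots,b_{n-1}$, where the $b_i$ are iid
$\normal(0,I-uu^T)$ and independent of $\|Gu\|$.

The variable $\ip\xi u=\|Gu\|=t/\sqrt n$ has the chi distribution with $n$
degrees of freedom. So the density of $\xi$ with respect to $\gamma$ is
$\sqrt{2\pi}\,(t/\sqrt n)^{n-1}/(2^{n/2-1}\Gamma(n/2))$ on $\{t>0\}$. Since
$\|\xi\|^2=\|g\|^2-n+2t$, the density of $g=g(w)$ with respect to $\gamma$ is
\begin{equation}\label{eq:dens}
C_n\,\frac{t^{n-1}e^{-t}}{(n-1)!}\,1_{\{t>0\}},\qquad
C_n=\frac{\sqrt{2\pi}\,e^{n/2}\,\Gamma(n)}{2^{n/2-1}\,n^{(n-1)/2}\,\Gamma(n/2)} .
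\end{equation}
Stirling's bounds $1\le\Gamma(x)/(\sqrt{2\pi}\,x^{x-1/2}e^{-x})\le e^{1/(12x)}$
give $C_n\le2e^{1/12}\sqrt{\pi n}\le4\sqrt n$.

Now condition on $g$, or equivalently on $\xi$. With $S=\bar\xi\bar\xi^T+B$ and
$P=I_N-\bar u\bar u^T$,
\[
\nabla^2L(w)+B=S+\sum_{i=1}^{n-1}\bar b_i\bar b_i^T,\qquad
\nabla^2\ell_g(w)+B=S+tP .
\]
The polynomial $q(\theta)=\det(S+\theta P)=\sum_jc_j\theta^j$ has nonnegative
coefficients, because $S$ and $P$ are positive definite. For any fixed matrix
$Y$ we have $\E\det(Y+\bar b_i\bar b_i^T)=\det Y+\tr(P\adj Y)$. Thus adding one
term $\bar b_i\bar b_i^T$ inside the determinant and averaging applies the
operator $1+\partial_\theta$. Therefore
\[
\E\big[\det(\nabla^2L(w)+B)\,\big|\,g\big]=(1+\partial_\theta)^{n-1}q\,(0)
=\sum_{j\le n-1}\frac{(n-1)!}{(n-1-j)!}\,c_j .
\]
Multiplying by the density (\ref{eq:dens}), we obtain for $t>0$
\[
C_n\sum_{j\le n-1}\frac{t^{n-1-j}e^{-t}}{(n-1-j)!}\;c_jt^j\ \le\ C_n\,q(t),
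\]
since each fraction is a Poisson probability. Multiply by $\Theta(g)$ and
integrate against $\gamma$.
\end{proof}

\subsection{A Density Bound}

\begin{proposition}\label{prop:dom}
Let $\hat g=g(\hat w)$. For every Borel set $\cE\subset\reals^{N+1}$,
\[
\prob\{\hat g\in\cE\}\le4\sqrt n\;\gamma(\cE).
\]
\end{proposition}

\begin{proof}
By outer regularity of $\gamma$ we may take $\cE$ open. We smooth the penalty
and add a small random linear term. For $0<\kappa<\lambda$ let
$f(w(x))=\lambda\sum_i(x_i^2+\kappa^2)^{1/2}$, which has positive definite
Hessian. Let $p$ be uniform on the unit ball of $\reals^N$ and independent of
$G$, and let $\psi$ be the density of $\kappa p$. The function
$L(w)+f(w)-\kappa\ip p{\bar w}$ is strictly convex and coercive on $\cW$. Its
minimizer $w_\kappa$ is the unique solution of $\nabla(L+f)(w)=\kappa p$.

Change variables from $\kappa p$ to $w_\kappa$. Then, at each fixed $w$, use
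the equality of gradients and apply Lemma \ref{lem:det} with $B=\nabla^2f(w)$:
\begin{align*}
\prob\{g(w_\kappa)\in\cE\}
&=\int_{\cW}\E\Big[1_\cE(g(w))\,\psi\big(\nabla(L+f)(w)\big)
\det\nabla^2(L+f)(w)\Big]\de\bar w\\
&\le4\sqrt n\int_\cE\bigg[\int_{t>0}\psi\big(\nabla(\ell_g+f)(w)\big)
\det\nabla^2(\ell_g+f)(w)\,\de\bar w\bigg]\gamma(\de g).
\end{align*}
All integrands are nonnegative, so the order of integration is immaterial.
Since $\ell_g+f$ is strictly convex, its gradient is injective. Changing
variables back, the inner integral is at most $\int\psi=1$. Thus
$\prob\{g(w_\kappa)\in\cE\}\le4\sqrt n\,\gamma(\cE)$.

As $\kappa\to0$, the perturbed convex objectives converge locally uniformly to
the LASSO objective, whose minimizer is unique. So almost surely
$w_\kappa\to\hat w$, and $g(w_\kappa)\to\hat g$ because $G\hat w\neq0$. As $\cE$
is open, Fatou's lemma completes the proof.
\end{proof}

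To interpret the bound, let $v\in\partial\|\hat x\|_1$ be given by the
optimality condition $A^T(y-A\hat x)=\lambda v$. Put $\hat s=\|\hat w\|$ and
$\hat\tau=\lambda\sqrt n/\|G\hat w\|$. Then (\ref{eq:g}) reads
$x^0_i+\hat s\hat g_i=\hat x_i+\hat\tau\hat sv_i$, that is,
\[
\hat x_i=\eta(x_i^0+\hat s\hat g_i;\hat\tau\hat s),\qquad 1\le i\le N .
\]
So the LASSO is soft thresholding in the noise $\hat g$, and any event of
Gaussian probability $o(n^{-1/2})$ is also unlikely for $\hat g$.

\subsection{Derivation of Theorem \ref{thm:valid}}\label{sec:finish}

Let $(s,\tau)$ be the equilibrium with penalty $\lambda$. We compare $\hat x$
with soft thresholding at these deterministic parameters, in the same noise:
\[
x_i'=\eta(x_i^0+s\hat g_i;\tau s),\qquad w'=w(x'),\qquad h=\hat g/\sqrt n .
\]
Suppose first that $\hat g$ is replaced by a standard Gaussian vector
independent of $x^0$. By (\ref{eq:geom}), the means of $\|w'\|^2$, $\ip h{w'}$
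and $\|h\|^2$ then tend to $s^2$, $s-\lambda/\tau$ and $1/\delta$. Each is a sum
of independent terms and has variance $O(1/n)$, since
$|x_i'-x_i^0|\le s(|\hat g_i|+\tau)$. By Chebyshev's inequality, any fixed
deviation from these limits has probability $O(1/n)$.

By Proposition \ref{prop:dom}, applied conditionally on $x^0$, the same
deviation has probability $O(n^{-1/2})$ for the true $\hat g$. So $\|h\|$ is
bounded in probability and, with all limits in probability,
\[
\|w'\|\to s,\qquad\beta'\to\frac\lambda\tau,\qquad\|\Delta\|\to0,
\quad\text{where}\quad
\Delta=T(w')-\frac\lambda\tau\Big(\frac{w'}s-h\Big).
\]

By the definition of $x'$, the last $N$ coordinates of $T(w')-\Delta$ are
$-\lambda v'/\sqrt n$ for some $v'\in\partial\|x'\|_1$. By (\ref{eq:match}),
those of $T(\hat w)$ are $-\lambda v/\sqrt n$. Coordinate $0$ of $\hat w-w'$
vanishes, so
\[
\ip{T(\hat w)-T(w')+\Delta}{\hat w-w'}=-\frac\lambda n\ip{v-v'}{\hat x-x'}\le0 .
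\]
Write $\hat u=\hat w/\|\hat w\|$. Since $\beta(\hat w)>0$, Lemma
\ref{lem:identity} gives
\[
\tfrac12\,\beta'\,\|\hat w\|\,\|\hat u-u'\|^2\le
\|\Delta\|\,\big(\|\hat w\|+\|w'\|\big).
\]
Dividing by $\|\hat w\|\ge\sigma$ shows that $\|\hat u-u'\|\to0$. Coordinate $0$
of $\hat u-u'$ is $\sigma/\|\hat w\|-\sigma/\|w'\|$, so $\|\hat w\|\to s$.
Finally,
\[
\frac1N\|\hat x-x^0\|_2^2=\frac nN\big(\|\hat w\|^2-\sigma^2\big)
\to\delta(s^2-\sigma^2),
\]
which is the formal MSE. \qed

\section{Relations with Other Approaches}\label{sec:relations}

\subsection{Message passing}

The rescaling behind (\ref{eq:Q}), and its use for the upper bound and for part
1.c, are due to \cite{DMM11}. Related treatments appear in \cite{Mon12,DJMM11}.
The derivation in \cite{DMM11} relies on concavity of the state evolution map,
imported from earlier work, and on a calibration lemma stated without proof.
Below the boundary it establishes the lower bound at the single threshold
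$\tau^\pm$, and above the boundary it uses a second construction. Here
monotonicity of $r$ takes the place of concavity, and Lemma \ref{lem:scalar}
handles all thresholds and all $\rho$ together.

Theorem \ref{thm:valid} is due to Bayati and Montanari \cite{BM12}, for signals
with finite second moment. Their proof needs the state evolution theorem for
AMP \cite{BM11}, and then singular value estimates to show that the iterates
approach the LASSO solution. It also gives almost sure convergence and allows
non-Gaussian noise, which we do not attempt. The existence half of Lemma
\ref{lem:cal} follows their Proposition 1.4. They deduce the uniqueness half
from their main theorem.

\subsection{Gaussian comparison}

The function $\ell_g$ is essentially the auxiliary loss that arises from
Gordon's inequality in \cite{Sto13,OTH13,TAH18,MM21}. That method compares
optimal \emph{values}. To locate the minimizer one restricts to compact sets,
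applies the inequality in both directions through duality, analyzes a scalar
saddle problem, and shows that the value increases when a neighborhood of the
predicted solution is removed. Proposition \ref{prop:dom} concerns the
minimizer itself, so none of these steps occurs.

Studying equations like (\ref{eq:fp})--(\ref{eq:cal}) through a convex problem
in $L^2$, as we implicitly do in Lemma \ref{lem:cal}, is a known idea
\cite{CMW23,BK23}. Bellec \cite{Bel25} gives a short proof that the risk is
bounded below the phase boundary and unbounded above it. That proof uses
Gordon's escape theorem and the noiseless phase transition, and does not give
the constant in (\ref{eq:main}).

\subsection{The Kac--Rice formula}

The first equality in the proof of Proposition \ref{prop:dom} is an averaged
Kac--Rice formula. Such formulas were applied to generalized linear models by
Maillard, Ben Arous and Biroli \cite{MBB20}. Asgari, Montanari and Saeed
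\cite{AMS25} used them to obtain sharp asymptotics for smooth convex empirical
risk minimization, and theirs is the closest earlier method. These works treat
much more general losses, and evaluate the expected determinant to exponential
order by random matrix theory. For squared loss, Lemma \ref{lem:det} makes that
evaluation unnecessary. It bounds the weighted determinant by the Jacobian of
a second convex problem, which then integrates to at most one.

For a fixed design, Zhou \cite{Zho14} obtained the joint density of the LASSO
and its subgradient by a change of variables in the optimality conditions. The
use of a differential operator to average determinants over rank-one updates is
familiar from \cite{MSS15}. To our knowledge, Lemma \ref{lem:det} and
Proposition \ref{prop:dom} are new.

\end{document}
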